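# Safe Delay-Adaptive Control without Transport-State Measurement: A Relative-Degree-Two Criterion for Polynomial Lur'e Plants in Strict-Feedback Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe tracking for a strict-feedback plant that is driven by a strict-feedback actuator through an unknown delay. The content of the delay line, including its initial content, is not measured. The ODE states are measured exactly, the input is unconstrained, and bounds are known for the delay, the initial data and the safety margin during the dead time. We show that the problem is solvable for all such bounds exactly when the plant has a certain open-loop property. We then examine plants whose nonlinearity is a globally Lipschitz term plus a polynomial of degree at least two in the output. If the highest power first appears in the first or second equation, the problem is solvable if and only if its coefficient there is negative. If it first appears later and the plant is of Lur'e type, the problem is unsolvable for either sign. The same criterion decides whether safe and bounded operation is possible under matched disturbances of any known size. A further theorem covers certain polynomial nonlinearities in the other states. Some plants with finite escape time are solvable, and some forward complete plants are not.

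**Keywords:** delay-adaptive control, safe control, strict-feedback systems, unmeasured actuator state, vibrational control.

## 1 Introduction

A vehicle in a platoon must keep its distance although its commands reach the wheels after an uncertain lag. Zhao and Wang [1] modeled this by two strict-feedback systems joined by an unknown delay, and designed a controller that tracks a reference from one side. Their delay identifier reads the whole profile of the signal traveling through the delay line. Such a sensor is rarely available. Without it, the controller must issue commands for a full delay period without knowing the state that these commands will meet. This paper asks for which nonlinear plants this can be done safely.

### 1.1 Delay-adaptive control

Predictor feedback compensates a known delay in stabilizable forward complete systems [3]. For an unknown delay, Bresch-Pietri and Krstic [4] obtained global stability under growth conditions when the transport state is measured, and local stability when it is not. The recent design of Bhan, Krstic and Shi [5] assumes a globally Lipschitz plant and is also local in the unmeasured case. Karafyllis and Krstic [6] treated disturbances for globally Lipschitz strict-feedback plants with known delays. None of these results imposes a safety constraint.

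### 1.2 Safe control under delay

Nonovershooting backstepping is due to Krstic and Bement [7]. Barrier functions have been combined with predictors for known delays [8] and with delay estimators [9]. In [9], safety holds provided that some input satisfies a robust barrier inequality. Zhao, Wang and Lan [2] treated linear plants with unknown parameters and delay, again measuring the transport state. They list the unmeasured case as future work and expect an observer to give only a local result.

### 1.3 Contributions

All results assume exact measurement of the ODE states, an unconstrained input and the prior bounds of Assumption 2.

1) For every smooth strict-feedback plant, safe tracking without the sensor of [1,2] is equivalent to an open-loop property that we call liftability (Theorem 1).

2) Unlike [4–6], our positive results allow polynomial growth of any degree, and finite escape. For polynomials in the output, it suffices that the leading term has relative degree at most two and negative sign (Theorem 2). Theorem 3 adds equations that are polynomial in their own state.

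3) That condition is necessary for polynomial Lur'e plants of every order, and for the whole class of Theorem 2 when the relative degree is at most two (Theorem 4). These impossibility results use the uncertain content of the delay line, or a disturbance. They are not claims about uncertainty in the delay length alone.

The positive proofs use tall, narrow spikes, which make the plant's own nonlinearity act as an undelayed feedback. This idea descends from dither and vibrational control [10,11], and from the extraction of leading terms by large controls [12]. The obstruction at relative degree three and higher combines the sign structure of cyclic feedback systems [13,14] with an area estimate.

### 1.4 Organization

Sec. 2 states the problem and Sec. 3 reduces it to liftability. Sec. 4 constructs safe inputs and Sec. 5 proves the obstructions. Sec. 6 gives applications and Sec. 7 concludes.

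### 1.5 Notation

- $|\cdot|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, and $\underline y_i=(y_1,\dots,y_i)$.
- $N$ has ones on the superdiagonal and zeros elsewhere. A *chain matrix* is $N$ plus a lower triangular matrix.
- The $k$-jet of a function consists of its derivatives of orders $0,\dots,k$.
- $c$ and $C$ denote positive constants that may change from line to line.

## 2 Problem Formulation

Consider the system of [1] with an added matched disturbance $w$:

$$
\begin{aligned}
\dot y_i&=y_{i+1}+\psi_i(\underline y_i)\ \ (i<n), & \dot y_n&=\psi_n(Y)+bx_1(t-D)+w(t),\\
\dot x_j&=x_{j+1}+\varphi_j(\underline x_j)\ \ (j<m), & \dot x_m&=\varphi_m(X)+U,
\end{aligned}\tag{1}
$$

where $b\ne0$. Put $v=bx_1$ and write the plant as $\dot Y=F(Y)+e_n(v(t-D)+w)$. The transport state is $u(x,t)=v(t-D+Dx)$, $x\in[0,1]$.

**Assumption 1.** The functions $\psi_i,\varphi_j$ and the reference $s$ are known and smooth. The reference and each of its derivatives are bounded.

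A *scenario* consists of $D$, $Y(0)$, a piecewise continuous history $v|_{[-D,0)}$ and a piecewise continuous $w$.

**Assumption 2.** Positive numbers $\overline D,B,\mu$ are known such that $0<D\le\overline D$, the history and $w$ are bounded by $B$, and

$$|Y(t)|\le B,\qquad y_1(t)\ge s(t)+\mu,\qquad 0\le t\le D.$$

Such scenarios are called *admissible*. The last two conditions are a quantitative form of [1, Assumption 4], and concern the period in which no control acts. A *controller* is any deterministic causal rule that produces a locally bounded $U$ from $X$ and $Y$.

**Control objectives.**

- **(T)** For every admissible scenario with $w=0$, keep $Y,X,U$ bounded and $y_1\ge s$ on $[0,\infty)$, and make $y_1-s$ decay exponentially.
- **(R)** For every admissible scenario, keep $Y,X,U$ bounded and $y_1\ge s$ on $[0,\infty)$.

An objective is *solvable* if a controller achieving it exists for every $s,\overline D,B,\mu$ and $X(0)$.

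Our main class of plants is

$$F(Y)=NY+g(Y)+\Pi(y_1).\tag{2}$$

Here each $g_i(\underline y_i)$ is smooth and globally Lipschitz, and $\Pi:\mathbb R\to\mathbb R^n$ is a polynomial of degree $d\ge2$ with leading coefficient $a\in\mathbb R^n$. The index

$$r=\min\{i:a_i\neq0\}$$

is the relative degree from the leading nonlinearity to the output. The plant is of *Lur'e type* if $g$ is linear and $\Pi(y)=af(y)$ for a scalar monic polynomial $f$.

## 3 Safe Delay-Adaptive Controller

### 3.1 Liftability

When $w=0$, the predictor state $P(t)=Y(t+D)$ satisfies

$$\dot P=F(P)+e_nv(t),\qquad t\ge0.\tag{3}$$

We use two standard facts.

**(F1)** By triangularity, the state of (3) and the $(n-1)$-jet of its output $P_1$ are smooth functions of each other. Every smooth function is therefore the output of a unique *reference solution*, whose input is a smooth function of the $n$-jet. We write $Y^\Lambda$ for the state with constant output $\Lambda$. Likewise, the actuator can produce any smooth $v$ whose initial $(m-1)$-jet agrees with $X(0)$. Then $X$ and $U$ are smooth functions of the $m$-jet of $v$.

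**(F2)** By Gronwall's inequality, a uniformly bounded family of solutions on a compact interval changes uniformly little under small changes of the initial state and $L^1$-small changes of the input.

**Definition 1.** The plant is *liftable* if, for every compact $K\subset\mathbb R^n$ and all $T,S,\mu>0$, there is one continuous input under which every solution of (3) starting in $K$ exists on $[0,T]$ and satisfies

$$P_1(t)>P_1(0)-\mu+St,\qquad 0\le t\le T.\tag{4}$$

### 3.2 Control design

Suppose that the plant is liftable and $w=0$.

*Open-loop phase.* Take the input of Definition 1 for $K=\{|P|\le B\}$, $T=\overline D+1$ and $S=1+\sup|\dot s|$. By (F2), we can preserve (4) while making $v$ smooth, compatible with $X(0)$, and larger than $B$ somewhere in $(0,1)$. Apply this input on $[0,T]$.

*Identification.* The arriving signal is $v(t-D)=\dot y_n-\psi_n(Y)$, and the history never exceeds $B$. Hence

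$$D=\inf\{t\ge0:\dot y_n-\psi_n(Y)>B\}-\inf\{t\ge0:v(t)>B\}.$$

The first infimum is less than $T$. For $t\ge T$, the controller can thus compute $P(t)$ by integrating (3) from $P(t-D)=Y(t)$.

*Tracking phase.* Following [7,1], put $\varepsilon_1=P_1-s(\cdot+D)$ and $\varepsilon_{i+1}=\dot\varepsilon_i+k_i\varepsilon_i$ for $i<n+m$. These are functions of $(P,X,t)$, and $\varepsilon_1(T)>0$ by (4). Choose the gains $k_i>0$ successively so that all $\varepsilon_i(T)>0$. For $t\ge T$, choose $U$ to enforce $\dot\varepsilon_{n+m}=-\varepsilon_{n+m}$.

### 3.3 Result for general strict-feedback plants

**Theorem 1.** *Under Assumptions 1 and 2, objective (T) is solvable if and only if the plant is liftable. In that case the controller of Sec. 3.2 achieves it and identifies $D$ exactly by time $\overline D+1$.*

Necessity rests on the following lemma.

**Lemma 1.** *Let $K$ be compact, $T>0$, and let $D:K\to(T,\overline D]$ be continuous with $e_1^\top P_0>s(D(P_0))$ on $K$. There are $B,\mu$ and admissible scenarios with $w=0$, one for each $P_0\in K$, that have delay $D(P_0)$ and satisfy $Y(D(P_0))=P_0$. Any controller produces the same $v$ on $[0,T]$ in all of them.*

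*Proof.* Let $p$ be the polynomial of degree less than $n$ for which the output $s+p$ corresponds to the state $P_0$ at time $D=D(P_0)$. By compactness, $p$ has a uniform positive lower bound on $[D-\tau,D]$ for some $0<\tau<\min_K D-T$. Let $\chi$ be a fixed cutoff with values in $[0,1]$, translated so that it vanishes before $D-\tau$ and equals one near $D$. Prescribe

$$y_1=s+1-\chi+\chi p\quad\text{on }[0,D],$$

and let the history deliver the input given by (F1). Compactness provides $B$ and $\mu$. All these scenarios have the same $Y$ on $[0,T]$, so the last claim follows by causality. ∎

*Proof of Theorem 1.* Suppose that the plant is liftable. Safety on $[0,D]$ is assumed. For $t\le T$, (4) gives $P_1(t)>s(D)+St\ge s(t+D)$. For $t\ge T$, the $\varepsilon_i$ solve a stable positive linear system, so they remain positive and decay exponentially. By (F1), all signals are bounded.

Conversely, suppose that (T) is solvable, and fix $K,T,S,\mu$. Put $D(P_0)=(e_1^\top P_0-\mu/2+s_0)/S$, with $s_0$ so large that $D>T$ on $K$, and let $\overline D=\max_KD$. Choose a reference with $s(t)=St-s_0$ on $[0,\overline D+T]$. In the scenarios of Lemma 1, a safe controller produces one input for which

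$$P_1(t)\ge s(t+D(P_0))=P_1(0)-\mu/2+St.$$

This implies (4). ∎

## 4 Safe Control of Polynomial Plants

### 4.1 Spike inputs

Let $d\ge2$, $\kappa>0$, and let $\alpha\ge0$ be piecewise constant on $[0,T]$. For every $\epsilon>0$ there is a smooth $\xi\ge0$, compactly supported in $(0,T)$, such that

$$\sup_{t\le T}\Big|\int_0^t(\kappa\xi^{d-1}-\alpha)\Big|\le\epsilon,\qquad \int_0^T\xi^j\le\epsilon\quad(1\le j\le d-2).\tag{5}$$

To see this, divide $[0,T]$ into short intervals. In each, place a rescaled bump of height $H$, with width chosen so that $\kappa\xi^{d-1}$ and $\alpha$ have the same integral there. The total width is $O(H^{1-d})$, so the lower powers have integrals $O(1/H)$.

Along an output $\Lambda+\xi$, the slope $\Pi'$ thus acts on average as a bounded term plus a freely chosen nonnegative multiple of $a$.

### 4.2 Results with spike inputs

**Theorem 2.** *Let the plant have the form (2) with $r\le2$ and $a_r<0$. Under Assumptions 1 and 2, both (T) and (R) are solvable.*

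The proof uses the following lemma, which is proved in Appendix A.

**Lemma 2.** *For such a plant, fix $E,\Lambda,T,B>0$. There is a constant $C_*$ such that, for every $R>0$, some smooth $\xi\ge0$ compactly supported in $(0,T)$ has the following property. Drive (3) by the input of the reference solution with output $\Lambda+\xi$, plus any disturbance bounded by $B$. Suppose that $|P_1(0)-\Lambda|\le E$ and $|P(0)-Y^\Lambda|\le R$. Then:*

1. *The solutions are uniformly bounded on $[0,T]$, with $|P_1-\Lambda-\xi|\le E+1$ throughout and $|P_1(T)-\Lambda|\le\frac12$.*
2. *Two of them with the same initial state differ at time $T$ by at most $C_*$.*

*Proof of Theorem 2.* **1) Objective (T).** We show liftability. Set $E=R=1+\max_K|P_0-Y^0|$ and $\Lambda=2E+1+ST$.

On $[0,\tau]$, apply the input of a reference solution whose output rises monotonically from $0$ to $\Lambda$ and is constant near both ends. Let $z$ be $P$ minus this solution. While $|z_1|\le E$, the polynomial $\Pi$ is evaluated on a fixed interval. Hence $|\dot z|\le C|z|$, with $C$ independent of $\tau$, and $z$ changes by $O(\tau)$. For small $\tau$, (4) holds on $[0,\tau]$ and $|z(\tau)|\le E$.

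Next apply the input of Lemma 2. It gives $P_1\ge\Lambda-E-1=E+ST$, so (4) continues to hold. Theorem 1 now applies.

**2) Objective (R).** Take $T=\overline D+1$, $E=B+|Y^0|+4$, $\Lambda=\sup|s|+E+1$ and $R=\max\{E,C_*+2\}$. Begin with the rise of part 1. Now $|\dot z|\le C|z|+B$, so a short rise is again safe and ends with $|P-Y^\Lambda|<E$.

Change the input of the rise by an $L^1$-small amount so that it is compatible with $X(0)$ and exceeds $3B$ somewhere in $(0,\Delta)$. The number $\Delta\le1$ will be chosen last. Then

$$\hat D=\inf\{t:\dot y_n-\psi_n(Y)>2B\}\in[D,D+\Delta].$$

After the rise, repeat the following cycle. It starts at a time $t_k$ at which the initial conditions of Lemma 2 hold.

*Spikes and prediction.* Apply the input of Lemma 2 for time $T$. Meanwhile the measurement $Y(t_k+\hat D)=P(t_k)+O(\Delta)$ becomes available. Use it in place of $P(t_k)$ in the undisturbed model to obtain a prediction $\hat P$ of $P(t_k+T)$. By Lemma 2 and (F2), for $\Delta$ small and independent of $k$, the prediction lies in a fixed compact set and

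$$|\hat P_1-\Lambda|\le1,\qquad|\hat P-P(t_k+T)|\le C_*+1.$$

*Transfer.* Apply the input of a reference solution that moves from $\hat P$ to $Y^\Lambda$ in a short fixed time. A cutoff of the Taylor polynomial, as in Lemma 1, keeps its output within $2$ of $\Lambda$. As in part 1, the difference between $P$ and this solution changes by at most $\frac12$ if the transfer is short. Smooth the initial jump of the input on a still shorter fixed interval, at a further cost of at most $\frac12$.

At the end, $|P_1-\Lambda|\le\frac52\le E$ and $|P-Y^\Lambda|\le C_*+2\le R$, so the next cycle can start. Throughout the cycle, $P_1\ge\Lambda-E-1\ge\sup s$. The state and the $m$-jet of $v$ are bounded uniformly over all cycles. Hence $X$ and $U$ are bounded too. ∎

**Remark 1.** If $\Pi=0$, then $z$ is bounded on $[0,T]$ independently of $\Lambda$, and the rise alone proves liftability.

Spikes can also be placed in a state other than the output, where either sign is allowed.

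**Theorem 3.** *Let $n\ge2$ and*

$$\psi_n(Y)=\beta y_n^d+\sum_{j=0}^{d-2}h_j(\underline y_{n-1})\,y_n^j,$$

*where $d\ge3$, $\beta\ne0$, and $\beta<0$ if $d$ is odd. The $h_j$ are arbitrary smooth functions. If the first $n-1$ equations, with $y_n$ as input, form a liftable plant, then the whole plant is liftable.*

*Proof.* Let $\bar v$ be a smooth input that achieves (4) for the shorter plant and the projection of $K$. Take $\xi$ from (5) with $\kappa=d|\beta|$, a constant $\alpha>0$ and $\epsilon\le1$. Choose $\sigma=\pm1$ with $\beta\sigma^{d-1}<0$. Put

$$p=\bar v+\sigma\xi,\qquad v=\dot p-\beta p^d,\qquad z=P_n-p.$$

Let $R$ bound $|z(0)|$. Work on the interval where $|z|\le R+1$ and $\underline P_{n-1}$ is within distance one of its trajectory under $\bar v$. Expansion in powers of $\xi$ gives

$$\dot z=-\kappa\xi^{d-1}z+O(1+\xi+\dots+\xi^{d-2}),$$

with a constant independent of $\alpha$ and $\epsilon$. By (5),

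$$|z(t)|\le R\min\{1,e^{1-\alpha t}\}+C(\alpha^{-1}+\epsilon).$$

Since $d\ge3$, (5) also gives $\|\xi\|_{L^1}\le\epsilon$. Hence $\|P_n-\bar v\|_{L^1}=O(\alpha^{-1}+\epsilon)$. For large $\alpha$ and small $\epsilon$, (F2) shows that the interval is all of $[0,T]$ and that (4) holds. ∎

## 5 Obstructions to Safe Control

### 5.1 Impossibility result

**Theorem 4.** *Let the plant have the form (2). Suppose that $r\le2$ and $a_r>0$, or that the plant is of Lur'e type and $r\ge3$. Then:*

1. *For every $T>0$ there is a compact $K\subset\{P_1>0\}$ such that no continuous input keeps all solutions of (3) from $K$ defined, with $P_1\ge0$, on $[0,T]$.*
2. *For $s\equiv0$ and every $D>0$, there are $B,\mu$ such that no controller keeps all admissible solutions with $w=0$ defined and safe on $[0,2D]$, even if it knows $D$.*
3. *If disturbances are allowed, the conclusion of part 2 holds even when the controller also measures the transport state.*

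Parts 2 and 3 follow from part 1 and Lemma 1, with constant $D$ and $T<D$. For part 3, take zero history in Lemma 1, and let $w$ deliver the required input on $[0,D]$ and vanish afterwards.

It suffices to prove part 1 for small $T\le1$. We will choose a set $K$ of size $R$ and assume that some input keeps it safe. All constants below are independent of $R$ and of that input.

Put $t_k=T(1-2^{-k})$ and $\tau_k=(t_{k+1}-t_k)/2$. In each case we find a bounded sequence with $V_0\ge R$ and

$$V_{k+1}\ge c\,2^{-\ell k}\,V_k^{1+\nu}\tag{6}$$

for fixed $\ell,\nu>0$. If $cR^\nu\ge2^{\ell/\nu}$, induction gives $V_k\ge R\,2^{\ell k/\nu}$, which is a contradiction.

### 5.2 Proof for a positive leading coefficient

Let $a_r>0$ and $R\ge1$. Let $K$ consist of two states with positive first entries and difference $Ra/a_r$. Denote their outputs by $y,\tilde y\ge0$ and the difference of the solutions by $z$. Put

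$$J=y^d-\tilde y^d,\qquad V(t)=R+a_r\int_0^tJ,\qquad\gamma=1-\frac1d.$$

Then

$$\dot z=(N+G(t))z+aJ+\rho,$$

where $G$ is bounded and lower triangular, and $\rho$ collects the lower powers in $\Pi$. Whenever $z_1\ge0$, we have $0\le y^j-\tilde y^j\le J^{j/d}$ for $1\le j\le d$. Thus $z_1+|\rho|\le C(1+J^\gamma)$.

If $r\ge2$, the first $r-1$ equations give

$$z_1(t)=\int_0^t k(t,\sigma)\,(z_r+\rho_{r-1})(\sigma)\,d\sigma,\qquad k(t,\sigma)=\frac{(t-\sigma)^{r-2}}{(r-2)!}\big(1+O(T)\big).\tag{7}$$

Here we used that $\rho_1=\dots=\rho_{r-1}=0$ in the Lur'e case. The formula for $k$ follows from the Peano–Baker series of a bounded chain matrix.

As long as $z_r>0$, we have $z_1\ge0$. This is trivial for $r=1$ and follows from (7) in the Lur'e case. For $r=2$, it holds because $\dot z_1-z_2$ is a continuous multiple of $z_1$. On this interval, the inequalities of Gronwall and Hölder give

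$$|z-Va/a_r|\le C\int_0^t(V+1+J^\gamma)\le CT^{1/d}V(t)\le V(t)/2$$

for small $T$. Therefore $z_r\ge V/2$ and $z_1\ge0$ on all of $[0,T]$.

Put $V_k=V(t_k)$. By (7), or directly when $r=1$,

$$z_1(t)\ge c\tau_k^{r-1}V_k-CV_{k+1}^\gamma\qquad\text{for }t_k+\tau_k\le t\le t_{k+1}.$$

Integrate this inequality and use $\int_0^{t_{k+1}}z_1\le CV_{k+1}^\gamma$. We obtain $c\tau_k^rV_k\le CV_{k+1}^\gamma$, which is (6). ∎

### 5.3 Proof for a negative leading coefficient and $r\ge3$

Now $F(Y)=AY+af(y_1)$, where $A$ is a chain matrix and $a_r<0$. Moving a linear term from $A$ into $f$, we may assume that

$$c(1+y)^{d-1}\le f'(y)\le C(1+y)^{d-1},\qquad y\ge0.\tag{8}$$

Use the coordinates $z_i=e_1^\top A^{i-1}Y$ for $i\le r$ and $\eta_i=y_i-(a_i/a_r)y_r$ for $i>r$. Subtracting suitable multiples of $z_{r-1},\dots,z_1$ from $\eta$ successively removes $z_r,\dots,z_2$ from its equation. The input cancels in differences of solutions and in the variational equation. Both therefore take the form

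$$\dot z_i=z_{i+1}\ \ (i<r),\qquad\dot z_r=-q(t)z_1+l_1^\top z+l_2^\top\eta,\qquad\dot\eta=A_0\eta+l_3z_1.\tag{9}$$

Here $q>0$ is $|a_r|$ times a secant or tangent slope of $f$. The other coefficients are constant. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $r\ge3$. There are $T_0,c>0$ such that the following holds for every $T\le T_0$ and every continuous $q>0$ on $[0,T]$. Let $(z,\eta)$ and $(\bar z,\bar\eta)$ solve (9) from $(e_1,0)$ and $(e_2,0)$, and put $W=z_1\bar z_2-z_2\bar z_1$. Every linear combination of these solutions satisfies $|\eta|\le|z|$. Moreover, for $t\le t'\le T$ and $t<t+2\tau\le T$,*

$$W(t')\ge cW(t)>0,\qquad W(t+2\tau)\ge c\,\tau^{r-1}W(t)\Big(1+\int_t^{t+\tau}q\Big).\tag{10}$$

Fix a state with positive first entry. Let $K$ be the square obtained by adding $\theta\in[0,R]^2$ to its coordinates $(z_1,z_2)$. Let $\Psi_t(\theta)$ denote these two coordinates of the solution at time $t$.

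By Lemma 3 applied to differences, $\Psi_t$ is injective. Its Jacobian determinant is the function $W(t,\theta)$ associated with $q(t,\theta)=|a_r|f'(P_1(t,\theta))$. Put

$$Q_k(\theta)=1+\int_{t_k}^{t_k+\tau_k}q(t,\theta)\,dt.$$

*Step 1: a diameter bound.* Take two parameters with $Q_k\le\lambda$, and let $(z,\eta)$ be the difference of their solutions. Both outputs are nonnegative. By (8), the integrals of $|z_1|$ and of the secant slope over $[t_k,t_k+\tau_k]$ are therefore at most $C\lambda$.

On the final subinterval of length $h\le\tau_k$, put $M=\max_{i\le r}h^{i-1}\|z_i\|_\infty$. The scaled Sobolev inequality, (9) and $|\eta|\le|z|$ give

$$M\le C\big(h^{-1}\|z_1\|_{L^1}+h^{r-1}\|z_1^{(r)}\|_{L^1}\big)\le C\lambda/h+C(h^{r-1}\lambda+h)M.$$

Choose $h$ to be a small constant times $\tau_k/\lambda$. The last term is then absorbed, so $|z_1|+|z_2|\le C\lambda^3\tau_k^{-2}$ at time $t_k+\tau_k$.

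*Step 2: an area bound.* By injectivity and Step 1,

$$\int_{\{Q_k\le\lambda\}}W(t_k+\tau_k,\theta)\,d\theta\le C\lambda^6\tau_k^{-4}.$$

Summing over dyadic values of $\lambda$, and then over $k$, we obtain

$$\int_{[0,R]^2}\ \sum_{k\ge0}\tau_k^5\,W(t_k+\tau_k,\theta)\,Q_k(\theta)^{-7}\,d\theta\le C.$$

Hence a single $\theta$ satisfies $R^2W(t_k+\tau_k,\theta)\le C\tau_k^{-5}Q_k(\theta)^7$ for all $k$.

*Step 3: iteration.* For this $\theta$, put $V_k=R^2W(t_k,\theta)$. This sequence is bounded, and $V_0=R^2$. Step 2 and the first inequality in (10) give $Q_k\ge c(\tau_k^5V_k)^{1/7}$. The second inequality then gives

$$V_{k+1}\ge c\tau_k^{r-1}Q_kV_k\ge c\tau_k^{r}V_k^{8/7}.$$

This is (6), and the proof of Theorem 4 is complete. ∎

### 5.4 Exact criteria

Theorems 2 and 4 give the main classification.

**Corollary 1.** *Let the plant have the form (2), and suppose that it is of Lur'e type or that $r\le2$. Under Assumptions 1 and 2,*

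$$\text{(T) is solvable}\iff\text{(R) is solvable}\iff r\le2\ \text{ and }\ a_r<0.$$

In particular, this decides every plant (2) of order one or two. Cascades admit a second classification.

**Corollary 2.** *Let each $\psi_i$ be a polynomial in $y_i$ alone, with degree $d_i$ and leading coefficient $\beta_i$. Suppose that $d_1\ge2$ and $d_i\ge3$ for $i\ge2$. Under Assumptions 1 and 2, (T) is solvable if and only if $\beta_1<0$ and $\beta_i<0$ for every odd $d_i$.*

*Proof.* Sufficiency follows from Theorems 1–3 by induction on the order. If the condition fails at index $i$, take two safe states that differ only in $y_i$, by a large amount. Their later coordinates remain equal, so

$$\dot z_i=\psi_i(y+z_i)-\psi_i(y)\ge cz_i^{d_i}.$$

For $i=1$ this uses $y\ge0$. For odd $d_i$ it holds for all $y$. Thus $z_i$ escapes in arbitrarily short time, and Lemma 1 applies. ∎

## 6 Applications

### 6.1 Oscillators and forward completeness

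Theorem 2 covers the van der Pol oscillator in Liénard coordinates, where $r=1$. It also covers the hardening Duffing oscillator, where $r=2$. Arbitrary linear terms may be added to either.

Forward completeness is not necessary. By Theorem 2, both objectives are solvable for

$$\dot y_1=y_2+y_1^3,\qquad\dot y_2=-y_1^4+v(t-D).$$

Yet for $v=0$ the region $\{y_1\ge2,\ y_2\ge-y_1^3/2\}$ is invariant, and $\dot y_1\ge y_1^3/2$ there.

Forward completeness is not sufficient either. Let $f$ be smooth, equal to $y^2$ for $y\ge0$, and bounded for $y\le0$. Consider

$$y^{(3)}=-f(y)+v(t-D).$$

Since $y^{(3)}\le C+v(t-D)$, the output is bounded above on finite intervals. So $f(y)$ is bounded there, and the plant is forward complete. Safe solutions see only $f(y)=y^2$, so Theorem 4 shows that neither objective is solvable. Adding $\ddot y^{\,4}$ to the right-hand side makes (T) solvable, by Theorem 3 and Remark 1.

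### 6.2 Vehicle platooning

In [1], a follower obeys $\dot y_1=y_2$ and $\dot y_2=\psi_2(y_2)+v(t-D)$, where $y_1$ and $y_2$ are its negated position and speed.

Suppose first that $\psi_2$ is smooth and nonincreasing, as for drag that grows with speed and opposes motion in both directions. The speed difference between two solutions then never grows. Let $R$ bound the initial speed difference from a reference solution starting at rest. Any such reference with output at least $(R+S)t-\mu/2$ and initial output zero gives (4). By Theorem 1, the follower can safely track a known predecessor trajectory without a transport-state sensor. Assumption 1 is imposed here in a frame moving at cruise speed.

The model in [1] has $\psi_2=-\beta_1y_2+\beta_2y_2^2$ with $\beta_1,\beta_2>0$. If this formula is used for all speeds, the answer changes. Take two solutions with initial output $1$ and initial speed difference $R$. While their outputs $y,\tilde y$ are nonnegative, the difference $z_1=y-\tilde y$ satisfies

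$$\dot z_1=R\,e^{-\beta_1t+\beta_2(y+\tilde y-2)}\ge R\,e^{-\beta_1t-2\beta_2}e^{\beta_2z_1}.$$

For large $R$, it escapes in arbitrarily short time. By Lemma 1, (T) is not solvable. This failure involves reverse speeds, where the formula is unphysical. It also shows that $d\ge3$ cannot be weakened to $d\ge2$ in Theorem 3.

## 7 Conclusion and Future Work

Under exact ODE-state measurement and the prior bounds of Assumption 2, safe tracking without transport-state measurement is equivalent to liftability. For polynomial Lur'e plants, it is possible exactly when the nonlinearity has relative degree at most two and a negative leading coefficient. The same condition decides safe and bounded operation under matched disturbances.

The controllers are existence constructions. Their spikes can be very large, and measurement noise and input limits are not treated. Two questions remain open here. The first is the classification of plants (2) with $r\ge3$ that are not of Lur'e type. The second is whether the obstruction of Sec. 5.3 persists when $w=0$, the history is known, and only the delay length is uncertain.

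## Appendix A: Proof of Lemma 2

Put $\kappa=d|a_r|$ and $M=ae_1^\top/|a_r|$. Consider two solutions whose outputs are within $E+1$ of $\Lambda+\xi$. One of them may be the reference solution. Expanding the secant slope of $\Pi$ in powers of $\xi$, we find that their difference obeys

$$\dot z=(N+G(t)+\kappa\xi^{d-1}M)z+\beta(t)z_1+e_n\tilde w,\qquad|\tilde w|\le2B.$$

Here $G$ is lower triangular, with a bound that depends only on the plant, $E$ and $\Lambda$. Also $|\beta|\le C\sum_{j=1}^{d-2}\xi^j$.

Fix $\alpha$, choose $\xi$ by (5), and put $\Gamma(t)=\int_0^t(\kappa\xi^{d-1}-\alpha)$. The variable $e^{-\Gamma M}z$ solves a linear equation whose coefficients and forcing differ by $O(\epsilon)$ in $L^1$ from those of

$$\dot z=(N+G(t)+\alpha(t)M)z+e_n\tilde w.\tag{11}$$

Hence the true difference is within $O(\epsilon)$ of the solution of (11), uniformly in $G$, $\tilde w$ and bounded initial values.

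By a first-exit argument, it suffices to choose $\alpha$ so that (11) has two properties:

- If $|z_1(0)|\le E$ and $|z(0)|\le R$, then $|z_1|\le E+\frac12$ throughout and $|z_1(T)|\le\frac14$.
- If $z(0)=0$, then $|z(T)|\le CB$, with $C$ independent of $R$.

Put $\eta_i=z_i-(a_i/a_r)z_r$ for $i>r$. Then $|\dot\eta|\le C(|z|+B)$, independently of $\alpha$.

*Case $r=1$.* Take $\alpha$ constant. Since $\dot z_1=-\alpha z_1+O(|z|+B)$, Gronwall's inequality for $|(z_1,\eta)|$ gives $|z|\le C(|z(0)|+B)$, independently of $\alpha$. Hence

$$|z_1(t)|\le Ee^{-\alpha t}+C(R+B)/\alpha.$$

Both properties hold for large $\alpha$.

*Case $r=2$.* For $\omega\ge1$, put $\|z\|_\omega=|(z_1,z_2/\omega,\eta/\omega)|$. When $\alpha=\omega^2$,

$$\dot z_1=\omega\,(z_2/\omega)+O(|z_1|),\qquad\frac{d}{dt}(z_2/\omega)=-\omega z_1+O(\|z\|_\omega+B/\omega).$$

The leading part is a rotation. Therefore

$$\frac{d}{dt}\|z\|_\omega\le C\|z\|_\omega+CB/\omega,\tag{12}$$

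with $C$ independent of $\omega$. Use $\alpha=\omega^2$ for a quarter period $\pi/(2\omega)$, and $\alpha=\omega^4$ afterwards. This is the familiar squeezing of an oscillator by a jump in frequency.

During the quarter period, $\|z\|_\omega\le E+O(1/\omega)$. At its end, $z_1=z_2(0)/\omega+O(1/\omega)$ and $|z|=O(\omega)$. Thus $\|z\|_{\omega^2}=O(1/\omega)$. By (12) with $\omega^2$ in place of $\omega$, this bound persists until $T$. The first property follows for large $\omega$.

If $z(0)=0$, then (12) gives $\|z\|_{\omega^2}\le\|z\|_\omega\le CB/\omega^2$ at the switch. It follows that $\|z(T)\|_{\omega^2}\le CB/\omega^2$, so $|z(T)|\le CB$. ∎

## Appendix B: Proof of Lemma 3

Let $[0,t_*]$ be the maximal interval on which $|\eta|\le|z|$ throughout the plane spanned by the two solutions. There we can write $\eta=M(t)z$ on this plane, with $M$ continuous and $\|M\|\le1$. Hence

$$\dot z=(H(t)-q\,e_re_1^\top)z,$$

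where $H$ is a chain matrix bounded independently of $q$.

*Cyclic form.* We use a matrix form of Pólya's factorization [15]. For small $T_0$, the fundamental matrix of $H$ is close to $I$. It therefore factors as $L(t)R(t)$, with $L$ lower triangular and $R$ unit upper triangular. Moreover, $L(0)=I$ and $\|\dot L\|\le C$.

The matrix $L^{-1}HL-L^{-1}\dot L=\dot RR^{-1}$ is strictly upper triangular and vanishes above the superdiagonal. Thus $\zeta=L^{-1}z$ satisfies

$$\dot\zeta_i=\rho_i\zeta_{i+1}\ \ (i<r),\qquad\dot\zeta_r=-\rho_rq\zeta_1,$$

where $\rho_i=L_{i+1,i+1}/L_{ii}$ and $\rho_r=L_{11}/L_{rr}$. For small $T_0$, all $\rho_i$ lie in $[\frac12,2]$ and have bounded derivatives.

*Minors.* Put $m_{ij}=\zeta_i\bar\zeta_j-\zeta_j\bar\zeta_i$. Direct differentiation gives

$$\dot m_{ij}=\rho_im_{i+1,j}+\rho_jm_{i,j+1}\ \ (i<j<r),\qquad\dot m_{ir}=\rho_im_{i+1,r}+\rho_rq\,m_{1i}\ \ (i<r).$$

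Initially $m_{12}=1$, and the other minors with $i<j$ vanish. All these minors are therefore nonnegative and nondecreasing. Since $r\ge3$, we have the loop

$$\dot m_{2r}\ge\tfrac12q\,m_{12},\qquad\dot m_{1r}\ge\tfrac12m_{2r},\qquad\dot m_{1j}\ge\tfrac12m_{1,j+1}\ \ (2\le j<r).$$

Integrate the first inequality over $[t,t+\tau]$, and the other $r-1$ over $[t+\tau,t+2\tau]$. Because $W=L_{11}L_{22}m_{12}$, this proves (10) on $[0,t_*]$. The loop also shows that $m_{13}>0$ for $t>0$.

*Continuation.* From now on, let $\zeta$ be any nonzero solution in the plane. For $i<j<k$,

$$\zeta_im_{jk}-\zeta_jm_{ik}+\zeta_km_{ij}=0.$$

Hence, for $t>0$, the triple $(\zeta_1,\zeta_2,\zeta_3)$ cannot strictly alternate in sign. When $r\ge4$, neither can $(\zeta_1,\zeta_3,\zeta_4)$. Define

$$\mathcal E=\rho_1\zeta_2^2+2\rho_2\max\{0,-\zeta_1\zeta_3\}.$$

This is a truncation of a classical functional for third-order equations [16]. We claim that $\dot{\mathcal E}\ge-C\mathcal E$ almost everywhere.

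- Where $\zeta_1\zeta_3>0$, we have $\zeta_2\zeta_3\ge0$, which gives the claim.
- Where $\zeta_1\zeta_3<0$, the terms in $\zeta_2\zeta_3$ cancel, and $\dot{\mathcal E}\ge-C\mathcal E-2\rho_2\zeta_1\dot\zeta_3$. The product $\zeta_1\dot\zeta_3$ equals $-\rho_3q\zeta_1^2$ if $r=3$ and $\rho_3\zeta_1\zeta_4$ if $r\ge4$. It is nonpositive in both cases.
- The zeros of $\zeta_1$ are simple, because $m_{12}>0$. Almost everywhere on $\{\zeta_3=0\}$, both $\zeta_2^2$ and the maximum have zero derivative.

Consequently, for $\sigma\le t$,

$$|\zeta_2(\sigma)|^2\le C\mathcal E(\sigma)\le C\mathcal E(t)\le C|z(t)|^2.$$

Integrating $\dot\zeta_1=\rho_1\zeta_2$ backward from $t$ gives $|z_1(\sigma)|\le C|z(t)|$. Since $\eta(0)=0$, (9) yields

$$|\eta(t)|\le CT_0|z(t)|\le\tfrac12|z(t)|$$

for small $T_0$. This strict improvement is uniform over the plane, so $t_*=T$. ∎

## References

[1] Z. Zhao and J. Wang. Safe delay-adaptive control of strict-feedback nonlinear systems with application in vehicle platooning. arXiv:2409.19202, 2024.

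[2] Z. Zhao, J. Wang and W. Lan. Data-driven safe output regulation of strict-feedback linear systems with input delay. arXiv:2601.14089, 2026.

[3] M. Krstic. Input delay compensation for forward complete and strict-feedforward nonlinear systems. *IEEE Trans. Autom. Control*, 55, 2010.

[4] D. Bresch-Pietri and M. Krstic. Delay-adaptive control for nonlinear systems. *IEEE Trans. Autom. Control*, 59, 2014.

[5] L. Bhan, M. Krstic and Y. Shi. Stabilization of nonlinear systems with unknown delays via delay-adaptive neural operator approximate predictors. arXiv:2509.26443, 2025.

[6] I. Karafyllis and M. Krstic. Stabilization of nonlinear delay systems using approximate predictors and high-gain observers. *Automatica*, 49, 2013.

[7] M. Krstic and M. Bement. Nonovershooting control of strict-feedback nonlinear systems. *IEEE Trans. Autom. Control*, 51, 2006.

[8] T. G. Molnar, A. K. Kiss, A. D. Ames and G. Orosz. Safety-critical control with input delay in dynamic environment. *IEEE Trans. Control Syst. Technol.*, 31, 2023.

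[9] Y. Kim, E. Daş, J. Kim, A. D. Ames, J. W. Burdick and C. Sloth. Minimizing conservatism in safety-critical control for input-delayed systems via adaptive delay estimation. arXiv:2411.17277, 2024.

[10] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Autom. Control*, 21, 1976.

[11] R. E. Bellman, J. Bentsman and S. M. Meerkov. Vibrational control of nonlinear systems: vibrational stabilizability. *IEEE Trans. Autom. Control*, 31, 1986.

[12] V. Jurdjevic and I. Kupka. Polynomial control systems. *Math. Ann.*, 272, 1985.

[13] J. Mallet-Paret and H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations*, 2, 1990.

[14] E. Weiss and M. Margaliot. A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincaré–Bendixson property. *Automatica*, 123, 2021.

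[15] W. A. Coppel. *Disconjugacy*. Lecture Notes in Mathematics 220, Springer, 1971.

[16] A. C. Lazer. The behavior of solutions of the differential equation $y'''+p(x)y'+q(x)y=0$. *Pacific J. Math.*, 17, 1966.
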